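# QUADRATIC CONTRAST FUNCTIONS WITHOUT RANDOMNESS: BOUNDS ON THE NUMBER OF BLIND REFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A suitably drawn random reference signal almost surely turns a cross-cumulant into a quadratic contrast for blind source separation. This paper determines how many references must be tried when randomness is not allowed. We consider real i.i.d. sources with non-zero cumulants of order $R\ge3$, exact statistics, and criteria whose $R-2$ reference signals coincide. For FIR-invertible channels with $N$ sources, $Q$ sensors and $L$ taps, every fixed list of $L(NQ-N(N+1)/2)$ reference filters fails entirely on some channel, whereas a list of $NQL$ filters can succeed on all of them. For whitened instantaneous mixtures with unknown cumulants, we also let instantaneous references be chosen in $T$ adaptive rounds. The number needed per round is then $N^{2/(2T-1)}$, up to logarithmic factors.

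## 1. INTRODUCTION

We consider the blind extraction of one source from a linear mixture. Castella, Rhioui, Moreau and Pesquet [1] (see also [2]) proposed to maximize a cross-cumulant between the equalizer output and fixed reference signals, which reduces to an eigenvalue problem. They proved that this criterion is a contrast exactly when a certain maximum is attained only once. They also proved that this holds almost surely for references obtained by randomly filtering the sources. One would like a sure guarantee instead: a short deterministic list of references, one of which works whatever the mixture.

The random choice in [1] is a continuous analogue of the isolation lemma [3]. The randomness lower bounds for that lemma [4] concern arbitrary set families and do not produce invertible channels. For instantaneous square mixtures, the complement property of real phase retrieval [5] gives a lower bound linear in $N$. In the other direction, the bad references lie on $O(N^2)$ hyperplanes, a fact of the kind used in [6] to derandomize simultaneous diagonalization, so $O(N^3)$ references in general position suffice. Adaptive splitting of eigenspaces was used with random vectors in [7], and trade-offs between rounds and queries are known for other extraction problems [8]. We know of no earlier superlinear lower bound for the present question.

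In this paper, we work with real i.i.d. sources, exact cumulants and a common reference in each criterion. Section 3 finds the size of the shortest list for FIR-invertible channels within a factor 4, and within a factor tending to 1 as $Q/N\to\infty$. Section 4 treats whitened instantaneous mixtures with unknown cumulants and instantaneous references. Whitening alone leaves the cost at $N^{2-o(1)}$, but a second round of references lowers the exponent to $2/3$ and a third to $2/5$. We obtain the optimal exponent for every number of rounds.

## 2. MODEL AND PROBLEM FORMULATION

All quantities are real. We observe
$$\mathbf x(n)=\sum_{k=0}^{L-1}\mathbf M(k)\,\mathbf s(n-k),$$
where $\mathbf M$ is a $(Q,N)$ filter with columns $M_1,\dots,M_N$ and $Q\ge\max(N,2)$. Fix $R\ge3$ and assume:

**A.1** The sources are mutually independent i.i.d. sequences with zero mean, unit variance and non-zero $R$-th order cumulants $c_1,\dots,c_N$.

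**A.2** The filter $\mathbf M$ has a finite impulse response (FIR) left inverse.

A *reference* is a $(1,Q)$ FIR filter $r$ of any length. It defines the signal $z=r*\mathbf x$ and the criterion
$$\big|\mathrm{Cum}\{y(n),y(n),z(n),\dots,z(n)\}\big|,\tag{1}$$
which is maximized over equalizer outputs $y$ of unit variance. The $R-2$ reference signals are thus taken equal, as in the experiments of [1]. This is no restriction when $R=3$.

Put $b_j=|c_j|^{1/(R-2)}M_j$. By [1, Proposition 1], (1) is a contrast, meaning that every maximizer is a delayed source up to sign, if and only if
$$\max_{1\le j\le N,\ k\in\mathbb Z}|(r*b_j)(k)|\tag{2}$$
is attained at a single pair $(j,k)$. We then call $r$ *valid*. Otherwise we say that $r$ *fails*; this includes the case where (2) is zero.

Our lower bounds are worst-case statements about this property, and not about arbitrary separation algorithms.

## 3. FIXED LISTS OF REFERENCES

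### 3.1. Background

The first tool is the mixed-cell argument of Huber and Sturmfels [9], stated for real slopes. Recall that the mixed volume of convex bodies $P_1,\dots,P_d\subset\mathbb R^d$ is, up to a positive factor, the coefficient of $t_1\cdots t_d$ in the polynomial $\mathrm{vol}(\sum t_iP_i)$. It is positive if and only if
$$\dim\sum_{i\in J}P_i\ge|J|\quad\text{for every index set }J\tag{3}$$
(see [10, Theorem 5.1.8]).

**Lemma 1** *Let each of $f_1,\dots,f_m$ be the maximum of finitely many affine functions on $\mathbb R^d$, and let $P_i$ be the convex hull of the slopes in $f_i$. If (3) holds, there is a point at which every $f_i$ is attained by two of its affine functions.*

*Proof:* By (3), $m\le d$. Appending copies of $\|x\|_\infty$, we may assume $m=d$. For positive $t_i$, the function $F=\sum t_if_i$ has subdifferential $\sum t_i\partial f_i(x)$. This is full-dimensional on a finite set $X$ of points, which does not depend on the $t_i$. These full-dimensional subdifferentials are the domains of linearity of the Legendre transform of $F$, so they tile $\sum t_iP_i$. Hence
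$$\mathrm{vol}\Big(\sum_i t_iP_i\Big)=\sum_{x\in X}\mathrm{vol}\Big(\sum_i t_i\,\partial f_i(x)\Big).$$
Comparing coefficients of $t_1\cdots t_d$, we find an $x$ for which the sets $\partial f_i(x)$ have positive mixed volume. None of them is then a single point. ■

The second tool is a form of unimodular completion. Identify causal columns with elements of $\mathcal P=\mathbb R[\zeta]^Q$, where $\zeta$ is the unit delay, and let $\mathcal P_L$ consist of those of degree less than $L$. A submodule $\mathcal A$ is *saturated* if $\mathcal P/\mathcal A$ is torsion-free, hence free.

**Lemma 2** *Let $\mathcal A\subset\mathcal B$ be saturated submodules, with $\mathcal A$ generated by vectors $a_l\in\mathcal P_L$. If $\mathcal B\cap\mathcal P_L\not\subset\mathcal A$, there is $a\in\mathcal B\cap\mathcal P_L$ outside $\mathcal A$ such that $\mathcal A\oplus\mathbb R[\zeta]a$ is saturated.*

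*Proof:* Take $b\in\mathcal B\cap\mathcal P_L$ outside $\mathcal A$. In the free module $\mathcal P/\mathcal A$, its class is a non-zero polynomial $\phi$ times an element with coprime coordinates. If $a$ represents the latter, then $\mathcal A\oplus\mathbb R[\zeta]a$ is saturated and $\phi a=b+\sum p_la_l$ for some polynomials $p_l$. Dividing each $p_l$ by $\phi$ and changing $a$ by an element of $\mathcal A$, we may assume $\deg p_l<\deg\phi$. Then $a\in\mathcal P_L$. Also $a\in\mathcal B$, because $\mathcal B$ is saturated. ■

### 3.2. A lower bound

Define
$$D\triangleq L\Big(NQ-\frac{N(N+1)}2\Big).$$

**Proposition 1** *For any sources satisfying A.1 and any references $r_1,\dots,r_m$ with $m\le D$, there is a channel with at most $L$ taps, satisfying A.2, on which all the references fail.*

*Proof:* Scaling columns preserves A.2, so it suffices to construct $B=(b_1,\dots,b_N)$. We build an affine space of invertible channels on which some of the references fail identically, and apply Lemma 1 to the others.

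*Step 1: selection of a subset.* Given independent constant rows $\varphi_1,\dots,\varphi_N$, a set $I\subset\{1,\dots,m\}$ and $0\le j\le N$, define
$$\mathcal B_j(I)=\{b\in\mathcal P:\ r_i*b=0\ \ (i\in I),\quad\varphi_1b=\dots=\varphi_jb=0\}.$$
These modules are saturated. Put $\mathcal K_j(I)=\mathcal B_j(I)\cap\mathcal P_L$. Choose the $\varphi_j$ successively so that, for every $I$,
$$\mathcal K_{j-1}(I)\ne\{0\}\ \Longrightarrow\ \mathcal K_j(I)\ne\mathcal K_{j-1}(I).\tag{4}$$
Each choice only has to avoid finitely many proper subspaces.

Let $\Lambda(I)=\mathcal K_1(I)\times\dots\times\mathcal K_N(I)$, so that $\dim\Lambda(\emptyset)=L\sum_j(Q-j)=D$. Fix $I$ maximizing $|I|+\dim\Lambda(I)$, taking $I=\emptyset$ if possible. For every $J$ disjoint from $I$,
$$\dim\Lambda(I)-\dim\Lambda(I\cup J)\ge|J|.\tag{5}$$
Moreover $\mathcal K_0(I)\neq\{0\}$. This is clear if $I=\emptyset$, and otherwise it follows from $|I|+\dim\Lambda(I)>D\ge|I|$. We now drop $I$ from the notation.

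*Step 2: an affine space of invertible channels.* Starting from $\mathcal A=\{0\}$, apply Lemma 2 as long as possible in $\mathcal B_N$, then in $\mathcal B_{N-1},\dots,\mathcal B_0$, and finally in $\mathcal P$. This gives a basis $a_1,\dots,a_Q\in\mathcal P_L$ of the module $\mathcal P$ and integers $d_N\le\dots\le d_0$ such that
$$\mathcal K_j\subset\mathbb R[\zeta]a_1+\dots+\mathbb R[\zeta]a_{d_j}\subset\mathcal B_j .$$
We have $d_0>0$, and (4) gives $d_j<d_{j-1}$ whenever $d_{j-1}>0$.

Let $J_0=\{j:d_{j-1}=0\}$. Then $1\notin J_0$, and $\mathcal K_j=\{0\}$ for $j\in J_0$. Set $\pi(j)=d_{j-1}$ for $j\notin J_0$, and extend $\pi$ to an injection of $\{1,\dots,N\}$ into $\{1,\dots,Q\}$. Let $B^0$ have columns $a_{\pi(j)}$.

In any member of $B^0+\Lambda$, column $j$ is $a_{\pi(j)}$ plus a polynomial combination of the $a_l$ with $l<\pi(j)$. In the basis $(a_l)$, such a matrix has an $N\times N$ submatrix which is unit triangular after reordering. It therefore has a polynomial left inverse.

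*Step 3: the references in $I$.* On $B^0+\Lambda$ these references annihilate every column outside $J_0$. If $J_0=\emptyset$ they all fail, and we set $B^1=B^0$.

Otherwise, take a real combination $w$ of the columns in $J_0$, with generic non-zero coefficients. Then $r_i*w\ne0$ unless $r_i$ annihilates all these columns. Replace one column in $J_0$ by $w$, add $w$ to column 1, and multiply the other columns in $J_0$ by a small $\varepsilon>0$. These invertible column operations map $B^0+\Lambda$ onto a space $B^1+\Lambda$. On it, for $i\in I$, the maximum (2) is either zero or shared by two columns.

*Step 4: the other references.* For $i\notin I$, view (2) at $B^1+X$ as a function of $X\in\Lambda$. It is the maximum of finitely many affine functions $\pm(r_i*b_j)(k)$. The slopes of the references in a set $J$ form a symmetric set whose common kernel is $\Lambda(I\cup J)$. Thus (5) gives (3).

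At the point provided by Lemma 1, each maximum is attained either at two pairs $(j,k)$, or at one pair with both signs, in which case it is zero. So these references fail too. ■

The channel obtained in this way may be badly conditioned. Section 4 gives a lower bound with orthogonal channels.

### 3.3. Lists which nearly attain the bound

Consider references $r_i(k)=h_i(k)\rho_i$, where $\rho_i$ is a constant row and $h_i$ is a scalar filter supported on $\{0,\dots,2L-2\}$ with
$$|h_i(L-1)|>2\sum_{k\ne L-1}|h_i(k)|.\tag{6}$$
The next proof is a dimension count in the manner of Heintz and Schnorr [11].

**Proposition 2** *Suppose that the coefficients of all the $h_i$ and $\rho_i$ are algebraically independent over $\mathbb Q$ and satisfy (6). Under A.1 and A.2, at most $NQL-1$ of these references fail on any given channel with at most $L$ taps.*

*Proof:* By (6), if $\rho_ib_j\ne0$, then $|(r_i*b_j)(k)|$ is maximal only for $L-1\le k\le2L-2$. For these $k$,
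$$(r_i*b_j)(k)=\sum_{l=0}^{2L-2}h_i(l)\,\rho_i\,b_j(k-l)$$
is a bilinear form in $(h_i,\rho_i)$ whose coefficients determine the whole sequence $l\mapsto b_j(k-l)$. By A.2, no column is zero or a multiple of a shift of another column. Distinct pairs $(j,k)$ therefore give non-zero forms which are neither equal nor opposite.

Scale $B$ so that one coefficient equals 1. The field $E$ generated by its coefficients has transcendence degree at most $NQL-1$. If a reference fails, its $\nu=Q+2L-1$ parameters satisfy a non-trivial polynomial equation over $E$. If $f$ references fail, comparing transcendence degrees gives $f\nu\le NQL-1+f(\nu-1)$. ■

Let $m^*$ be the size of the shortest list that always contains a valid reference. Propositions 1 and 2 give
$$NQL\Big(1-\frac{N+1}{2Q}\Big)<m^*\le NQL.\tag{7}$$
They also apply to a single reference selected by $b$ fair random bits, which is a list of size $2^b$. The best worst-case failure probability lies between $\min(1,D2^{-b})$ and $NQL\,2^{-b}$.

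The factor $L$ in (7) is the price of isolating a delay. It disappears if one accepts a filtered version of a source.

**Proposition 3** *For every $L$, there is a list of $N(Q+1)$ references with the following property. Under A.1 and A.2, for at least one of them, every maximizer of (1) is a filtered version of a single source.*

*Proof:* Let $r_0$ have as its only non-zero taps the $2Q$ signed coordinate rows, placed at times $L,3L,\dots,(4Q-1)L$. Obtain $r_i$ by adding a row $\rho_i$ at every time $0,\dots,4QL$. Take the entries of the $\rho_i$ algebraically independent, with $\|\rho_i\|_1<1/L$. With $\Sigma_j=\sum_kb_j(k)$, we get
$$\max_k|(r_i*b_j)(k)|=\|b_j\|_\infty+|\rho_i\Sigma_j|.$$
The $\Sigma_j$ are linearly independent by A.2. A tie between two sources thus imposes a non-trivial affine equation on $\rho_i$. These equations involve only the $N(Q+1)$ numbers in $(\|b_j\|_\infty,\Sigma_j)_j$, one of which can be scaled to 1. As above, at most $N(Q+1)-1$ references have such a tie.

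Finally, a global filter maximizing (1) is supported on the pairs $(j,k)$ attaining (2) [1, Eq. (16)]. ■

## 4. ADAPTIVE CHOICE OF THE REFERENCES

### 4.1. The trade-off between rounds and references

We now let the references depend on the statistics already computed, and assume:

**A.3** The mixture is instantaneous and whitened: $\mathbf x(n)=A\mathbf s(n)$, where $A$ is an $N\times N$ orthogonal matrix with columns $a_j$. The references are instantaneous: $z(n)=\langle r,\mathbf x(n)\rangle$.

Here $b_j=|c_j|^{1/(R-2)}a_j$, and the quadratic form in (1) has matrix
$$\mathbf C(r)=\sum_jc_j\langle a_j,r\rangle^{R-2}a_ja_j^T.$$
In each of $T$ rounds, a deterministic strategy chooses at most $K$ references and is given their exact matrices $\mathbf C(r)$. Its choices may depend arbitrarily on earlier rounds. It succeeds if one of the references it has chosen is valid. Let $K_T(N)$ be the least $K$ for which some strategy succeeds for every $A$ and all sources satisfying A.1.

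**Proposition 4** *There is an absolute constant $c_0>0$ such that, under A.1 and A.3, for all $R\ge3$, $N\ge3$ and $T\ge1$,*
$$c_0\Big(\frac{N^2}{\log^6N}\Big)^{1/(2T-1)}\le K_T(N)\le3N^{2/(2T-1)}.$$

*Proof of the upper bound:* Let $\ell=\lceil N^{2/(2T-1)}\rceil$. We maintain a subspace $U$ spanned by $d$ of the $a_j$, starting from $\mathbb R^N$.

In each of the first $T-1$ rounds, choose a subspace $V\subset U$ of dimension $\ell'=\min(\ell,d)$. Use $2\ell'-1$ references in $V$, any $\ell'$ of which span $V$. The joint eigenspaces of their matrices on $U$ are spanned by subsets of the $a_j$.

If $a_j$ and $a_{j'}$ lie in the same joint eigenspace, then $|\langle b_j,r\rangle|=|\langle b_{j'},r\rangle|$ for all these references. As in [5], one of $b_j\pm b_{j'}$ is then orthogonal to $\ell'$ references, hence to $V$. Since the projections of the $b_j\in U$ span $V$, there are at least $\ell'$ joint eigenspaces. Replace $U$ by a smallest one.

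After $T-1$ rounds, $d\le\max(1,N/\ell^{T-1})$, so $d^2\le\ell$. Proposition 2, applied in $U$ with $L=1$, gives $d^2$ references of which one is valid. No round uses more than $2\ell-1$ references. ■

### 4.2. The lower bound

A standardized Poisson variable with parameter $\mu$ has $R$-th cumulant $\mu^{1-R/2}$. Hence every orthogonal basis $(b_j)$, with arbitrary lengths, comes from a mixture satisfying A.1 and A.3 with positive cumulants. Our construction uses this freedom, and its cumulants may differ widely in size.

A *block* is a pair $(U,e)$, where $U$ is a subspace and $0\neq e\in U$. An orthogonal basis of $U$ is *adapted* if each of its vectors $b$ satisfies $\langle b,e\rangle=1$. Adapted bases exist: rescale any orthonormal basis with no vector orthogonal to $e$.

**Lemma 3** *Let $(U,e)$ be a block of dimension $d$, and let $V\subset U$ be a subspace of dimension $\ell$ containing $e$. Then $U$ is an orthogonal sum of $\ell$ blocks $(U_l,e_l)$, each of dimension at least $\lfloor d/\ell\rfloor$, with the following properties. Any union of adapted bases of these blocks is adapted to $(U,e)$. For $r\in V$ and $b$ in an adapted basis of $(U_l,e_l)$, the number $\langle b,r\rangle$ depends only on $l$ and $r$.*

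*Proof:* Choose an orthogonal basis $(e_l)$ of $V$ with sum $e$. Form the $U_l$ by sharing an orthonormal basis of $U\cap V^\perp$ as evenly as possible among the $e_l$. If $r=\sum\alpha_le_l$, then $\langle b,r\rangle=\alpha_l$. Taking $r=e$ gives the first property. ■

The last round is handled by the following lemma, proved in Section 4.3.

**Lemma 4** *There is an absolute constant $0<c\le1/100$ with the following property. Let $(U,e)$ be a block of dimension $d\ge3$, and let $r_1,\dots,r_m\in U$ with $1\le m\le cd^2/\log^6d$. Then there is an adapted basis $(b_j)$ for which every maximum $\max_j|\langle b_j,r_i\rangle|$ is attained at least twice.*

*Proof of the lower bound in Proposition 4:* Suppose that $K\ge1$ and
$$(K+1)^{2T-1}\le\frac{cN^2}{4\log^6N}.$$
Then $d=\lfloor N/(K+1)^{T-1}\rfloor$ satisfies $d\ge3$ and $K\le cd^2/\log^6N$.

Start with any block $(\mathbb R^N,e)$. In each of the first $T-1$ rounds, split every current block by Lemma 3. Use a subspace $V$ of dimension $K+1$ containing the block's vector $e$ and the projections of the new references onto the block.

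Each new matrix $\mathbf C(r)$ is then scalar on each new block, with a value independent of the adapted bases chosen later. We return these matrices to the strategy. All blocks have dimension at least $d$, so all these references fail.

In the last round, apply Lemma 4 in each block to the projections of the references. The union of the resulting bases agrees with all earlier answers, and the last references fail too. Hence $K_T(N)+1>(cN^2/(4\log^6N))^{1/(2T-1)}$. Since $K_T(N)\ge1$, the bound follows with $c_0=c/8$. ■

### 4.3. Proof of Lemma 4

We look for pairs of basis vectors $\tilde u_t\pm v_t$ such that $v_t$ is orthogonal to every reference on which that pair dominates. The difficulty is to keep all the vectors orthogonal while no pair dominates on too many references.

Taking $c$ small, we may assume that $d$ is large. Put $\lambda=\log d$ and $\beta=d/\lambda^6$, so that $m\le\beta d/100$. The letter $C$ denotes absolute constants, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. We use three known inequalities.

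**(a)** [13, Theorem 1.1] Let $W$ be a sum of independent positive semidefinite matrices of size at most $d$ and norm at most $a$. Then $\mathbb P(\|W\|\ge t)\le de^{-t/a}$ for $t\ge e^2\|\mathbb EW\|$.

**(b)** [14, Theorem 2] Let $Z$ be a function of independent variables $\xi_l$, and let $Z'_l$ be its value after resampling $\xi_l$. Put $V^+=\mathbb E[\sum_l(Z-Z_l')_+^2\mid\xi]$. Then $\|(Z-\mathbb EZ)_+\|_s\le(3s\|V^+\|_{s/2})^{1/2}$ for $s\ge2$.

**(c)** [15, Lemma 2.2] If $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $|x|\le1$, then $\mathbb P(|\langle v,x\rangle|>\varepsilon)\le2e^{-k\varepsilon^2/2}$.

*Step 1: removal of a crowded subspace.* Among the subspaces $F\subset U$ containing $e$, choose one maximizing $\#\{i:r_i\in F\}-(\beta/2)\dim F$. Comparison with $\mathbb Re$ gives $\dim F\le1+d/50$.

Let $H=U\cap F^\perp$. Until Step 5, the index $i$ ranges over the references outside $F$, and $\bar r_i\ne0$ is the projection of $r_i$ on $H$. By maximality, any subspace $G\subset H$ contains at most $(\beta/2)\dim G$ of the $\bar r_i$. By compactness of the Grassmannians, there is $\eta>0$ such that the same bound holds for the number of $\bar r_i$ within distance $\eta$ of $G$.

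*Step 2: a change of metric.* We use Forster's normalization [12], with the added constraint $S\preceq I$. On symmetric operators of $H$, maximize
$$\Phi(S)=\beta\log\det S-\sum_i\log\langle\bar r_i,S\bar r_i\rangle,\qquad0\prec S\preceq I.$$

To see that a maximizer exists, let $G_y$ be spanned by the eigenvectors of $S$ with eigenvalue below $e^{-y}$. If $\langle\bar r_i,S\bar r_i\rangle<\eta^2e^{-y}$, then $\bar r_i$ is within $\eta$ of $G_y$. This happens for at most $(\beta/2)\dim G_y$ indices. Integrating over $y>0$ gives
$$\sum_i\log\frac{\eta^2}{\langle\bar r_i,S\bar r_i\rangle}\le-\frac\beta2\log\det S .$$
Thus $\Phi\to-\infty$ as $\det S\to0$.

Fix a maximizer $S$. Put $\nu_i=|S^{1/2}\bar r_i|$, $x_i=S^{1/2}\bar r_i/\nu_i$ and $X=\sum_ix_ix_i^T$. The derivative of $\Phi$ in the direction $S^{1/2}\Delta S^{1/2}$ is $\mathrm{tr}((\beta I-X)\Delta)$. Every $\Delta\preceq0$ is feasible, so
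$$X\preceq\beta I.\tag{8}$$
The projector $\Delta=\Pi$ onto the eigenvectors of $S$ with eigenvalue below 1 is also feasible. Hence $\beta\,\mathrm{tr}\,\Pi\le\mathrm{tr}(X\Pi)\le m$. The subspace $H_1=\ker(I-S)$ therefore has dimension at least $0.96d$.

*Step 3: a balanced cover.* Let $p=\lfloor d/10\rfloor$. We claim that there are thresholds $\tau_i\ge1$ and vectors $u_1,\dots,u_p\in H$ such that:

1. for every $i$, some $t$ satisfies $|\langle u_t,x_i\rangle|\ge\tau_i$;
2. each set $I_t=\{i:|\langle u_t,x_i\rangle|\ge\tau_i-1/\lambda\}$ has at most $d/10$ elements;
3. $\|\sum_tu_tu_t^T\|\le\theta^2$, where $\theta^2=C\beta\lambda^2$.

Let $q=12\lambda/p$, so that $q\ge1/d$, $q\beta\le1$ and $qm\le2\beta\lambda$. Take the $u_t$ to be independent copies of
$$u=\sum_l\delta_lg_lx_l,$$
where the $\delta_l$ are Bernoulli with mean $q$, the $g_l$ are standard Gaussian, and all are independent. For $W=\sum\delta_lx_lx_l^T$, inequalities (8) and (a) give $\big\|\,\|W\|\,\big\|_\lambda\le C\lambda$.

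Given $\delta$, the variable $Y_i=\langle u,x_i\rangle$ is centered Gaussian, with a variance $\sigma_i^2$ between $\delta_i$ and $\|W\|$. Thus $\mathbb P(|Y_i|\ge1)>q/4$, and we can define $\tau_i\ge1$ by
$$\mathbb P(|Y_i|\ge\tau_i)=q/4 .$$
Property 1 fails with probability at most $me^{-pq/4}\le1/d$.

Next let $\psi(s)=\mathbb P(|g|\ge s)$ for a standard Gaussian $g$. For all $s\ge0$,
$$\psi\big((1-2/\lambda)s\big)\le C\psi(s)+d^{-4}.$$
For $s\le4\sqrt\lambda$ this follows from $-\psi'/\psi\le s+1$. For larger $s$ the left side is at most $\psi(3\sqrt\lambda)\le d^{-4}$. Take $s=\tau_i/\sigma_i$ when $\sigma_i>0$ and average over $\delta$. Since $\tau_i\ge1$, we obtain
$$\mathbb P(|Y_i|\ge\tau_i-2/\lambda)\le Cq.\tag{9}$$

We also need concentration. Let $\Psi$ be convex and 1-Lipschitz, with a subgradient $\nabla$ at $u$. For $Z=\Psi(u)$ and $\xi_l=\delta_lg_l$, convexity gives
$$V^+\le\sum_l(\xi_l^2+q)\langle\nabla,x_l\rangle^2\le\|W\|\max_lg_l^2+1 .$$
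As $m\le d^2$, we have $\|\max_l g_l^2\|_\lambda\le C\lambda$, so $\|V^+\|_\lambda\le C\lambda^2$ by independence. By (b) with $s=2\lambda$ and Markov's inequality,
$$\mathbb P\big(\Psi(u)>\mathbb E\Psi(u)+C\lambda^{3/2}\big)\le d^{-2}.\tag{10}$$

The function
$$f(u)=\Big(\sum_i\big(|\langle u,x_i\rangle|-\tau_i+2/\lambda\big)_+^2\Big)^{1/2}$$
is convex, and it is $\sqrt\beta$-Lipschitz by (8). Hölder's inequality and (9) give
$$\mathbb Ef(u)^2\le\sum_i\|Y_i^2\|_\lambda\,(Cq)^{1-1/\lambda}\le Cmq\lambda^2\le C\beta\lambda^3 .$$
By (10), except with probability $p/d^2$, every $t$ satisfies
$$|I_t|\le\lambda^2f(u_t)^2\le C\beta\lambda^5=Cd/\lambda\le d/10.$$
This is property 2.

Finally, $\mathbb E|u|^2\le qm$. By (10), all $|u_t|^2$ are at most $C\beta\lambda$, except with probability $p/d^2$. Apply (a) to the matrices $u_tu_t^T$, each replaced by zero when it exceeds this bound. Their expected sum has norm at most $pq\beta=12\beta\lambda$. This gives property 3, except with a further probability $1/d$. The failure probabilities add up to less than 1, which proves the claim.

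*Step 4: orthogonal pairs.* Consider a uniformly oriented vector $v$ of length at most $\theta$ in a subspace of dimension at least $d/2$. By (c),
$$|\langle v,x_i\rangle|\le\frac1{4\lambda}\quad\text{for all }i,\tag{11}$$
except with probability $2m\exp(-d/(64\lambda^2\theta^2))=2me^{-\lambda^2/C}\le d^{-2}$.

By property 3, the Gram matrix $\Gamma$ of the vectors $S^{1/2}u_t$ satisfies $\Gamma\preceq\theta^2I$. In $H_1\cap\{u_1,\dots,u_p\}^\perp$, take vectors $w_1,\dots,w_p$ with Gram matrix $\theta^2I-\Gamma$. After a random rotation of this subspace, we may assume that they all satisfy (11). Since $S$ is the identity on $H_1$, the vectors
$$\tilde u_t=S^{1/2}u_t+w_t$$
are orthogonal and have length $\theta$.

Now choose $v_1,\dots,v_p\in H_1$ successively, each of length $\theta$ and satisfying (11). Take $v_t$ orthogonal to all the $\tilde u_s$, to the earlier $v_s$, and to the $x_i$ with $i\in I_t$. This is possible because at least $0.96d-0.3d$ dimensions remain.

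The $2p$ vectors $\tilde u_t\pm v_t$ are orthogonal, and
$$\langle\tilde u_t\pm v_t,r_i\rangle=\nu_i\langle u_t+w_t\pm v_t,x_i\rangle .$$
If $i\notin I_t$, the modulus of this number is less than $\nu_i(\tau_i-1/(2\lambda))$. For the index $t$ given by property 1, it is at least $\nu_i(\tau_i-1/(4\lambda))$. So the maximum over these $2p$ vectors is positive, and it is attained only by pairs with $i\in I_t$. For those pairs, $\langle v_t,r_i\rangle=0$.

*Step 5: completion to an adapted basis.* Let $U'$ be the orthogonal complement in $U$ of all the $\tilde u_t$ and $v_t$. It contains $F$, and $\dim U'\ge2\dim F$. Apply Lemma 3 to $(U',e)$ with $V=F$. We obtain an adapted basis of $(U',e)$ in which each vector has a *twin*: another basis vector differing from it by a vector orthogonal to $F$.

For $\omega>0$, append the vectors $\omega(\tilde u_t\pm v_t)$, which also come as twins. The resulting orthogonal basis of $U$ is adapted to
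$$e_\omega=e+\frac1{\omega\theta^2}\sum_t\tilde u_t .$$
Let $\gamma=|e_\omega|/|e|$. Let $O_\omega$ be the rotation of the plane spanned by $e$ and $\sum\tilde u_t$ which maps $e_\omega$ to $\gamma e$. Applying $\gamma O_\omega$ gives a basis adapted to $(U,e)$.

The differences of twins are orthogonal to that plane, so $O_\omega$ fixes them. Every reference in $F$ therefore takes equal values on twins, and its maximum is attained twice.

For $r_i\notin F$, let $\omega\to\infty$, so that $O_\omega\to I$. After division by $\gamma\omega$, the inner products with $r_i$ tend to $\langle\tilde u_t\pm v_t,r_i\rangle$ on the appended vectors and to zero on the others. By Step 4, for large $\omega$ each maximum is attained in a pair with $\langle v_t,r_i\rangle=0$. It is then attained by both members of that pair. ■

## 5. EXAMPLES

**Example 1:** *A small system*

The experiments of [1] use $N=3$, $Q=4$ and $L=3$. By (7), the shortest list that always contains a valid reference has between 19 and 36 members. By Proposition 3, 15 references suffice to extract a source up to a filter.

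**Example 2:** *The role of condition (6)*

Proposition 2 of [1] assumes a density for the filter from the sources to the reference. A density for the filter applied to the observations is not enough. Take two sources with equal cumulants and the FIR-invertible channel
$$x_1(n)=s_1(n)+s_2(n),\qquad x_2(n)=s_1(n-1)-s_2(n-1).$$
A causal reference $(r',r'')$ has responses $r'(k)\pm r''(k-1)$, which coincide at $k=0$. It fails whenever $|r'(0)|$ is more than twice the modulus of every other coefficient. Independent Gaussian taps thus fail with positive probability at every finite length. By Proposition 2, a reference of the form used in Section 3.3, with parameters drawn from a density supported on (6), is almost surely valid.

**Example 3:** *Unlimited adaptivity*

In the setting of Section 4, the strategy with $\ell=2$ succeeds with at most $3\log_2N+1$ references in total. Conversely, Lemma 3 with $\ell=2$ defeats any $T$ successive references if $2^T\le N/2$. One random reference is thus replaced by $\Theta(\log N)$ fully adaptive ones, or by $N^{2-o(1)}$ fixed in advance.
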